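# Elastic Whitespace and Exact Grammar-Constrained Decoding for Layout-Sensitive Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A checker for grammar-constrained decoding is *exact* if it allows precisely those tokens after which the output can still be completed. The machine-checked exactness proof for GreatGramma assumes that the parser ignores whitespace. We ask what must be assumed when it does not. We consider one-lookahead lexers, vocabularies containing every character, and pushdown parsers that see the terminal, first character and column of each lexeme. Parsers may store columns, compare them, and test them against ultimately periodic sets.

We identify a decidable property of lexers, *elasticity*, which says that blank columns can be inserted arbitrarily far to the right. Over an elastic lexer, every such parser has a polynomial-time exact checker. If the parser is deterministic and stores columns only on its stack, a token $v$ is checked in worst-case time $O(|v|\log W)$ after preprocessing polynomial in $W$, a bound on the line length of the prefix. Conversely, over every inelastic lexer that meets a connectivity condition, some parser of this deterministic class has no computable exact checker. In particular, capping the number of consecutive spaces can make exact decoding undecidable.

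## 1 Introduction

Grammar-constrained decoding (GCD) keeps a language model inside a formal language by removing, at each step, the tokens that would make completion impossible. A *checker* decides which tokens to remove. If it removes too many, valid outputs are lost. If it removes too few, the model can write a prefix that no continuation repairs.

Bhat, Dandu, Park and D'Antoni [1] proved in Lean that the GreatGramma checker [2] makes neither mistake. Their central hypothesis is a *universal separator*: a whitespace character that ends every lexeme and has no effect on the parser. They point out that whitespace-sensitive languages may violate it. Such languages are common, since indentation or alignment determines structure in Python, Haskell, F# and YAML. Two difficulties arise once the parser can see columns.

**Lexer output is unbounded.** The parser now reads terminals paired with numbers, and it stores those numbers on its stack. The languages involved need not be context-free, so the usual product of a lexer with a pushdown automaton is unavailable.

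**Space can run out.** Alignment may require a future terminal to appear in a particular column. Whether everything that must precede it still fits depends on the lexer and on the whole stack. No fixed number of lookahead terminals settles the question.

We show that both difficulties are governed by one property of the lexer. The separator of [1] can be inserted between any two terminals of a sequence. Its two-dimensional replacement is a *seam*: a vertical line at which all lines of a text can be pulled apart together. A lexer with infinitely many seams is *elastic*. For connected lexers, which include those that start afresh after a newline, elasticity is necessary and sufficient for all layout parsers to have exact checkers. To our knowledge, no earlier result characterizes when exact decoding with layout is possible.

**Contributions.** All results concern the lexers and parsers of Section 3, and vocabularies that contain every character.

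- **A decidable condition on whitespace** (Section 4). We define elasticity and reduce it to a finite test on the lexer.
- **Exact checkers over elastic lexers** (Sections 5 and 6). Every layout parser has a polynomial-time checker. This includes nondeterministic parsers and Adams's indentation-sensitive grammars [10] with their four standard relations. Deterministic parsers without registers need only logarithmic time per character, however deep the stack is.
- **A matching impossibility theorem** (Section 7). Every connected inelastic lexer has a deterministic, linear-time parser for which exact masking is as hard as the halting problem.

Section 8 draws consequences for concrete lexers. Sections 9–11 discuss related work and limitations, and conclude.

## 2 GCD with Layout

### 2.1 Constrained Generation

Let $\Sigma$ be a finite alphabet containing a newline character. The model emits nonempty strings from a finite vocabulary $V$, or the stop symbol $\mathsf{eos}$. As in [1], every single character belongs to $V$, so we identify a token sequence with the text it spells.

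Given a language $\mathcal L\subseteq\Sigma^*$, a prefix $u$ is *viable* if $uw\in\mathcal L$ for some $w$. A checker is *exact* if, after $u$, it allows $v\in V$ exactly when $uv$ is viable, and allows $\mathsf{eos}$ exactly when $u\in\mathcal L$.

Our running example has identifiers `[a-z]+` and the terminals `(`, `)` and `=`. Spaces and newlines are skipped. Each line assigns an identifier to a pattern, which is an identifier inside zero or more pairs of parentheses. All `=` signs must be aligned:

```
total = a
((y)) = b
```

After the first line, `((` is viable. The prefix `(((` is not, because `(((y)))` already overruns the column of `=`. If `=` stands in column $2m$, the prefix of $m$ open parentheses is dead, yet the natural parser reads another $m+1$ terminals before reaching the offending sign.

### 2.2 The Result at a High Level

A *layout parser* is a nondeterministic pushdown automaton that can hold columns in stack frames and in finitely many registers. An *off-side parser* is a deterministic one with no registers. Section 3 gives the full definitions.

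**Theorem 1 (Exact decoding with layout).** *Let $L$ be a one-lookahead lexer, and suppose every character is a token.*

1. *It is decidable whether $L$ is elastic.*
2. *If $L$ is elastic, every layout parser over $L$ has an exact checker running in time polynomial in the length of the prefix.*
3. *Suppose $L$ is elastic and the parser is an off-side parser. Let $W\ge2$ bound the line length of the submitted prefixes, candidate token included. After preprocessing polynomial in $W$, an exact checker tests or appends a token $v$ in worst-case time $O(|v|\log W)$, and tests $\mathsf{eos}$ in time $O(\log W)$.*
4. *If $L$ is connected and not elastic, there is an off-side parser over $L$ whose language is recognizable in linear time, but whose viable prefixes form an r.e.-complete set. It has no computable exact checker.*

The constants depend on the lexer and parser, and we use the word RAM. In part 3, $W$ restricts only the prefix. The completions over which the checker quantifies may have lines of any length.

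Elasticity lets us spread out the columns that the prefix has not yet reached. Only their order and their residues then matter, which gives a finite summary of the parser's future. Without elasticity, every large column is straddled by a pair of lexemes that cannot be pulled apart. Such pairs give the parser a successor function on columns, and its stack can then multiply and divide.

## 3 Formal Models

### 3.1 Lexers and Layouts

A *one-lookahead lexer* is a partial deterministic finite automaton over $\Sigma$ whose accepting states are labelled with terminals. Its start state is not accepting. Some terminals, such as whitespace and comments, are *skipped*; the others are *visible*. We allow dead states.

A text is *lexable* if it factors into accepted words $\ell_1\cdots\ell_m$, its *lexemes*, such that the automaton has no run on $\ell_i$ followed by the first character of $\ell_{i+1}$. The factorization is unique. The lexer finds it from left to right, *committing* a lexeme when the next character cannot extend it. This is the behaviour of the corrected transducer in [1].

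The *column* of a position is the number of characters before it on its line. Each visible lexeme yields an *item* $(s,x)$, where $x$ is the column of its first character. The *kind* $s$ records its terminal, its first character, and a flag. The flag is set if the lexeme is the first visible one to start on its line.

The *layout* of a lexable text is its sequence of items, enclosed between the markers $(\vdash,0)$ and $(\dashv,0)$. We regard $\dashv$ as flagged.

### 3.2 Layout Parsers

A *layout parser* has a finite set of states, $k\ge0$ registers holding natural numbers, and a stack. Each stack *frame* $(X,r)$ holds a symbol from a finite alphabet and a natural number. The *accessible values* are the column $x$ of the current item, the number $r$ in the top frame, and the registers.

A move is enabled by the state, the top symbol, the current kind, and a *guard*. A guard is a Boolean combination of comparisons ($<$, $=$) between accessible values and tests of their membership in fixed ultimately periodic sets. The move changes the state and does one of the following:

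- advances to the next item (`next`);
- pops the top frame;
- pushes a symbol together with an accessible value;
- sets a register to an accessible value, or to an arbitrary number.

The parser starts on $(\vdash,0)$ with one frame, and with all stored numbers equal to $0$. A run ends when the stack is empty, and it accepts if the current item is then $(\dashv,0)$. The language consists of the lexable texts whose layouts have an accepting run.

An *off-side parser* has $k=0$ and at most one enabled move in each configuration. Python-style blocks fit this class: on a flagged item, push if $x>r$ and pop while $x<r$. So does the running example, where each frame carries the column of the first `=`.

In an indentation-sensitive grammar [10], each right-hand symbol has an indentation related to its parent's by $=$, $>$, $\ge$ or the total relation. A terminal's indentation is its column. Two registers suffice to parse such a grammar top-down. One holds the parent's indentation, and the other guesses each child's before it is pushed.

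### 3.3 Assumptions: Elasticity and Connectedness

For $c\ge0$ and $p\ge1$, let $\mathrm{shift}_{c,p}$ fix the columns up to $c$ and add $p$ to all larger ones.

**Definition.** A column $c$ is a *seam* if, for some $p\ge1$, applying $\mathrm{shift}_{c,p}$ to all items of any layout gives a layout. A lexer is *elastic* if it has infinitely many seams.

**Definition.** A lexer is *connected* if there is $c_0\ge1$ with the following property. Whenever items $a$ and $a'$ each occur in some layout and have columns at least $c_0$, some layout contains $a$ and, later, $a'$.

Only part 4 of Theorem 1 uses connectedness. It holds whenever newline is a skipped lexeme that neither extends another lexeme nor can be extended. In that case, joining two lexable texts with a newline concatenates their items.

## 4 Lexing

### 4.1 The Layout Graph

The vertices of the *layout graph* are the items that occur in layouts. Its edges are the pairs of items that are consecutive in some layout. The graph can be infinite, but it has a finite description.

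**Lemma 2 (Layout graph).**

(a) *The layouts are exactly the paths from $(\vdash,0)$ to $(\dashv,0)$.*

(b) *One can compute ultimately periodic sets $C(s)$ and $D(s,t)$ such that $(s,x)$ is a vertex iff $x\in C(s)$, and a vertex $(s,x)$ has an edge to $(t,y)$ iff*
$$y\in D(s,t)\quad(t\text{ flagged}),\qquad y-x\in D(s,t)\quad(t\text{ unflagged}).$$

(c) *Given a path $a_0\cdots a_{m+1}$ from $(\vdash,0)$ that does not end in $(\dashv,0)$, one can compute a prefix $u$ with two properties. The layout of every lexable extension of $u$ begins with $a_0\cdots a_m$. Every layout beginning with $a_0\cdots a_{m+1}$ belongs to some extension of $u$.*

*Proof.* We cut a text before each visible lexeme. For kinds $s\neq{\dashv}$ and $t\neq{\vdash}$, let $\mathrm{Seg}(s,t)$ be the set of lexable words $w$ satisfying these conditions:

- If $s={\vdash}$, all lexemes of $w$ are skipped. Otherwise the first lexeme has the terminal and first character of $s$, and the rest are skipped.
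- If $t\ne{\dashv}$, the first character of $t$ does not extend the last lexeme of $w$, if there is one. Moreover, $t$ is flagged iff $s={\vdash}$ or $w$ contains a newline.

These languages are regular. A text has the kind sequence $s_0\cdots s_{m+1}$ iff it equals $w_0\cdots w_m$ with $w_i\in\mathrm{Seg}(s_i,s_{i+1})$.

Define the *measure* of $w\in\mathrm{Seg}(s,t)$ to be $0$ if $t={\dashv}$. Otherwise it is the length of the last line of $w$ if $t$ is flagged, and $|w|$ if $t$ is unflagged. Call a kind *used* if it occurs in a layout. This is a reachability question in the finite graph of nonempty segment languages. Let $D(s,t)$ be the set of measures if $s$ and $t$ are used, and empty otherwise. It is the length set of a computable regular language, so it is effectively ultimately periodic.

Segments can be chosen independently. The layouts are therefore exactly the sequences from $(\vdash,0)$ to $(\dashv,0)$ whose steps obey the rule in (b). Any initial sequence obeying the rule can be completed, because its last kind is used. This proves (a) and the edge rule.

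We have $C(\vdash)=\{0\}$. Any other $C(s)$ consists of the sums of measures along kind paths that take one step into a flagged kind and then continue through unflagged kinds, ending at $s$. This is again the length set of a regular language.

For (c), choose segments $w_0,\dots,w_m$ realizing the edges of the path. Let $u$ be their concatenation followed by the first character of $a_{m+1}$. That character commits the last lexeme of $w_0\cdots w_m$, and any choice of the remaining segments extends $u$. ∎

### 4.2 Heads

A prefix usually ends inside a lexeme. Following the realizable sequence heads of [1, 2], we isolate the part of its future that depends on this unfinished lexeme.

Let $\mathrm{col}(u)$ be the length of the last line of $u$. Let $\lambda(u)$ consist of $(\vdash,0)$ and the items already committed on $u$.

**Lemma 3 (Heads).** *One can compute a finite family $\mathcal Z$ of ultimately periodic sets such that every prefix $u$ has a set $H(u)$, of bounded size, of heads $(\mu,t,Y)$ as follows.*

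- *$\mu$ is empty or a single item, $t$ is a kind, and $Y$ is $Z$ or $\mathrm{col}(u)+Z$ for some $Z\in\mathcal Z$.*
- *The layouts of the lexable extensions of $u$ are exactly the sequences $\lambda(u)\,\mu\,\pi$, where $(\mu,t,Y)\in H(u)$ and $\pi$ is a path from some $(t,y)$ with $y\in Y$ to $(\dashv,0)$.*

*Both $\lambda(u)$ and $H(u)$ can be maintained in constant time per character.*

*Proof.* If the lexer has failed on $u$, take $H(u)=\emptyset$. Otherwise write an extension as $uww'$, where $w'$ begins at the first visible lexeme starting after $u$. Let $t$ be the kind of that lexeme. If there is none, $w'$ is empty and $t={\dashv}$. Let $\mu$ be the item produced by the unfinished lexeme of $u$. It is empty if that lexeme turns out to be skipped, or if $u$ is empty. Its column, flag and first character are already known.

Fix $t$ and the terminal of the unfinished lexeme. The possible words $w$ form a regular language that depends only on finite information: the automaton state, whether $u$ is empty, and whether the unfinished lexeme and the last committed visible lexeme start on the current line. Independently of $w$, the word $w'$ is any concatenation of segments leading from $t$ to $\dashv$.

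The column of $t$ is $0$ if $t={\dashv}$. Otherwise it is $\mathrm{col}(u)+|w|$ if $w$ has no newline, and the length of the last line of $w$ if it has one. Separating these cases gives the heads and the family $\mathcal Z$. Updates need only the finite information above, the data of the unfinished lexeme, and $\mathrm{col}(u)$. ∎

Call a set $U$ *$P$-periodic* if $n\in U\Leftrightarrow n+P\in U$ for all $n\ge P$. A *period* of the lexer is a number $P\geq 1$ for which all the sets $C(s)$, $D(s,t)$ and $Z\in\mathcal Z$ are $P$-periodic. A period is computable, and its multiples are periods too.

Each set $Y$ in a head is a union of $O(P)$ singletons $\{a\}$ and progressions $a+P\mathbb N$, all with $a<\mathrm{col}(u)+2P$.

### 4.3 Seams and Rigid Gaps

Fix a period $P$. A *rigid gap* is a triple $(s,t,d)$ with $t$ unflagged, $d\in D(s,t)$ and $d+P\notin D(s,t)$. Periodicity implies that $1\le d<P$, and that $d$ is the only member of $D(s,t)$ in its residue class modulo $P$. The gap *covers* a column $c$ if $x\le c<x+d$ for some $x\in C(s)$.

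**Lemma 4 (Seams).** *Let $c\ge2P$.*

(a) *If no rigid gap covers $c$, then $\mathrm{shift}_{c,P}$ maps layouts to layouts.*

(b) *If some rigid gap covers $c$, then $c$ is not a seam.*

(c) *A rigid gap covers $c$ iff it covers $c+P$.*

*Proof.* (a) Consider a step from $(s,x)$ to $(t,y)$ in a layout. If $t$ is flagged, then $y$ is either unchanged or exceeds $P$ and grows by $P$, so it stays in $D(s,t)$. If $t$ is unflagged, the difference $d=y-x$ changes only when $x\le c<y$. It then becomes $d+P$, which lies in $D(s,t)$ because no rigid gap covers $c$. By Lemma 2 the shifted sequence is a layout.

(b) By Lemma 2, some layout contains $(s,x)(t,x+d)$ with $x\le c<x+d$. If $\mathrm{shift}_{c,p}$ preserved layouts, applying it $P$ times would give $d+pP\in D(s,t)$, contradicting rigidity.

(c) A witness $x$ for $c$ exceeds $P$, and a witness for $c+P$ exceeds $2P$. Since $C(s)$ is $P$-periodic, we can add or subtract $P$. ∎

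So the lexer is elastic iff some column in $[2P,3P)$ is uncovered. This proves **part 1 of Theorem 1**. It also shows that in an inelastic lexer *every* column $c\ge2P$ is covered.

## 5 An Exact Checker for Every Layout Parser

In this section and the next, the lexer is elastic. Choose a period $P$ for which the sets in the parser's guards are also $P$-periodic, and choose an uncovered column $B\in[2P,3P)$.

### 5.1 Stretches and Types

Divide the columns into *blocks*. Block $0$ is $[0,B]$, and block $j\ge1$ is $(B+(j-1)P,\ B+jP]$. Write $\beta(x)$ for the block of $x$. The *offset* of $x$ is $x$ itself in block $0$, and $x-(\beta(x)-1)P$ elsewhere.

A *stretch* keeps offsets and moves blocks by a strictly increasing map $g:\mathbb N\to\mathbb N$ with $g(0)=0$. On any finite set of columns, it agrees with a composition of the maps $\mathrm{shift}_{B+jP,P}$. By Lemma 4, stretches therefore preserve layouts. Hence they preserve each edge relation
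$$E_{s,t}=\{(x,y): \text{the layout graph has an edge from }(s,x)\text{ to }(t,y)\}.$$
They also preserve the truth value of every guard.

Fix $h\ge1$, and call the columns in blocks $0,\dots,h$ *pinned*. A relation on columns is *$h$-closed* if it is preserved by every stretch that fixes the pinned columns.

The *type* of a tuple records its pinned entries exactly. For the other entries it records their offsets and the order of their blocks, including ties. A tuple is *$\Delta$-spread* if its distinct blocks above $h$ differ from each other, and from $h$, by at least $\Delta$.

**Lemma 5 (Spreading).** *Let $R_1,\dots,R_m$ be $h$-closed relations, and let $\bar z_1,\dots,\bar z_m$ be subtuples of a tuple of variables $\bar z$. Some tuple of type $\tau$ satisfies all of $R_1(\bar z_1),\dots,R_m(\bar z_m)$ iff each $R_i$ contains a tuple whose type is the restriction of $\tau$ to $\bar z_i$.*

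*Proof.* One direction is immediate. For the other, choose such a tuple $\bar a_i\in R_i$ for each $i$, and let $\Delta$ exceed all their block indices. Take a $\Delta$-spread tuple $\bar z$ of type $\tau$. Each $\bar z_i$ is $\Delta$-spread and has the type of $\bar a_i$. Starting from $h$, the distances between its successive blocks are at least those of $\bar a_i$. So a stretch fixing the pinned columns maps $\bar a_i$ to $\bar z_i$, and $\bar z_i\in R_i$. ∎

The type of a tuple determines the guards it satisfies. The types occurring in $E_{s,t}$ can be found by trying all pairs of columns in blocks up to $h+3$. Indeed, by Lemma 2(b) and periodicity, we may lower the unpinned entries together until the smaller is in block $h+1$, and then lower the larger until the two are at most two blocks apart.

### 5.2 Parser Summaries

A *control* $\kappa$ is a parser state together with a kind. Write $\bar x$ for the current column and the registers. The *summary* $S_{\kappa,X,\kappa'}(\bar x,r,\bar z)$ holds if the following is possible. The parser starts in control $\kappa$ with values $\bar x$ and the single frame $(X,r)$. It reads items along some path of the graph, and empties its stack in control $\kappa'$ with values $\bar z$.

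**Lemma 6 (Summaries).** *Consider any graph of items whose edge relations are $h$-closed and have known types. Its summaries are $h$-closed. Their types can be computed in time polynomial in $h$, $P$, the number of kinds and the size of the parser, with degree $O(k+1)$.*

*Proof.* Split a run at its first move and, if that move is a push, at the matching pop. This shows that the summaries are the least solution of the following clauses, where $\varphi$ is the guard of the move:
$$
\begin{aligned}
\text{pop:}\quad & S_{\kappa,X,\kappa'}(\bar x,r,\bar x)\Leftarrow \varphi(\bar x,r),\\
\text{push of }(X',v)\text{:}\quad & S_{\kappa,X,\kappa'}(\bar x,r,\bar z)\Leftarrow \varphi(\bar x,r)\wedge S_{\kappa_1,X',\kappa_2}(\bar x,v,\bar y)\wedge S_{\kappa_2,X,\kappa'}(\bar y,r,\bar z),\\
\text{other:}\quad & S_{\kappa,X,\kappa'}(\bar x,r,\bar z)\Leftarrow \varphi(\bar x,r)\wedge N(\bar x,r,\bar y)\wedge S_{\kappa_1,X,\kappa'}(\bar y,r,\bar z).
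\end{aligned}
$$
In the first clause $\kappa'$ is the control after the move, and in the others $\kappa_1$ is. The formula $N$ describes the move's effect. It is a conjunction of equalities and, for `next`, an edge relation.

Iterate the clauses from the empty relations. Conjunction, projection and union preserve $h$-closure, so every iterate is $h$-closed, and so is their union. By Lemma 5, the types in each iterate are obtained by running the same clauses on the types of the previous iterate.

A clause has at most $3k+4$ variables. A type assigns each variable either a pinned column or a rank and an offset. So a clause has $((h+k)P)^{O(k+1)}$ types, and the finite iteration stabilizes within the stated time. ∎

### 5.3 The Checker

Given a prefix $u$, choose $h=O(|u|+1)$ so that all columns up to $|u|+2P$ are pinned. Extend the layout graph with a path spelling $\lambda(u)$, branching into $\mu$ for each head $(\mu,t,Y)$. Each new vertex gets a fresh copy of its kind, which the parser treats like the original. From the end of $\lambda(u)\mu$, add edges to $(t,y)$ for all $y\in Y$.

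The new edge relations are $h$-closed. They involve only pinned columns and progressions $a+P\mathbb N$ with $a$ pinned, and a stretch adds a nonnegative multiple of $P$ to each column. Their types are immediate from this description.

By Lemma 3, $u$ is viable iff some summary leads from the initial configuration, at the copy of $\vdash$, to a control of kind $\dashv$. Lemma 6 decides this in polynomial time. A token $v$ is tested by applying the procedure to $uv$. For $\mathsf{eos}$, we lex $u$ and use the graph consisting of its layout alone. This proves **part 2 of Theorem 1**.

## 6 A Logarithmic-Time Checker for Off-Side Parsers

Now let the parser be an off-side parser, so that summaries are ternary relations $S(x,r,y)$. Choose $h=O(W)$ so that all columns up to $W+2P$ are pinned. Offline, compute the types of the summaries for the unmodified layout graph.

We annotate each stack with the columns from which it can be completed. This annotation is an array of length $h+2$. The main point is that a push changes it in a way that can be described by a bounded number of intervals.

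### 6.1 Parser Preprocessing

The *index* of a column is $[x]=\min(\beta(x),h+1)$. A *slot* is a control together with an offset. For slots $\alpha=(\kappa,o)$ and $\alpha'=(\kappa',o')$, a symbol $X$ and a pinned column $r$, define
$$T_{\alpha,X,r,\alpha'}=\{([x],[y]) : S_{\kappa,X,\kappa'}(x,r,y),\ x\text{ has offset }o,\ y\text{ has offset }o'\}.$$
This relation can be read from the table of types.

A *piece* is a set $\{(i,j)\in I\times J: j-i\in K\}$, where $I$ and $J$ are integer intervals and $K$ is $\{0\}$ or a half-line. A finite rectangle is a piece, by taking the half-line long enough.

**Lemma 7 (Few pieces).** *There is a constant $b$, independent of $W$, such that for each $X$ and pinned $r$ the relations $T_{\alpha,X,r,\alpha'}$ are unions of at most $4b$ pieces in total. These pieces can be computed for all $X$ and $r$ in time polynomial in $W$.*

*Proof.* The summaries of the unmodified graph do not depend on $h$. They are preserved by all stretches, since the edges and guards are. Order triples by $\bar a\preceq\bar a'$ if some stretch maps $\bar a$ to $\bar a'$, and call $\{\bar a':\bar a\preceq\bar a'\}$ the *cone* of $\bar a$.

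Add a dummy entry $0$ to each triple. Then $\bar a\preceq\bar a'$ holds iff the offsets agree, the blocks are ordered in the same way, and no distance between blocks decreases. For fixed offsets and order, this is the componentwise order on the successive distances. Dickson's lemma says that every subset of $\mathbb N^m$ has finitely many minimal elements. So each summary is the union of the cones of finitely many minimal triples. Let $b$ be their total number over all summaries.

Fix a cone and a value of $r$. The cone fixes the offsets of $x$ and $y$. If any triple $(x,r,y)$ lies in it, the constraints relative to $0$ and $r$ confine $\beta(x)$ and $\beta(y)$ to intervals. The remaining constraint confines $\beta(y)-\beta(x)$ to $\{0\}$ or a half-line. Thus the pairs $(\beta(x),\beta(y))$ form a piece.

Split this piece according to whether each coordinate exceeds $h$. The pinned part is a piece. When just one coordinate exceeds $h$, the projection to the other is an interval. When both do, we get at most the index pair $(h+1,h+1)$. This gives at most four pieces per cone.

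Stretches never decrease a column. The minimal triples needed for the pinned part are therefore pinned, and we find them by comparing the pinned triples in the table. For row and column $h+1$ of each $T$, we list the maximal intervals directly. There are no more of these than the cones contribute. ∎

### 6.2 Annotating the Stack

Let $\sigma$ be a stack whose columns are pinned. Call $(\kappa,x)$ *good for $\sigma$* if the parser, in control $\kappa$ at column $x$ with stack $\sigma$, accepts along some path of the layout graph. For the empty stack, this means that the current item is $(\dashv,0)$. Define
$$G_\sigma(i)=\{(\kappa,o): (\kappa,x)\text{ is good for }\sigma\text{ for some }x\text{ with index }i\text{ and offset }o\}.$$

**Lemma 8 (Stack annotations).** *The arrays $G_\sigma$ can be stored so that each of the following takes time $O(\log W)$ and leaves existing arrays intact:*

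- *finding the first or last index in a given interval whose entry contains a given slot;*
- *constructing $G_{\sigma'}$ from $G_\sigma$, where $\sigma'$ is $\sigma$ with a frame $(X,r)$ pushed and $r$ is pinned.*

*Proof.* A pair $(\kappa,x)$ is good for $\sigma'$ iff $S_{\kappa,X,\kappa'}(x,r,y)$ holds for some $(\kappa',y)$ that is good for $\sigma$. By induction, the good columns for each control form an $h$-closed set. The type of a single column is its index and offset, so Lemma 5 gives
$$\alpha\in G_{\sigma'}(i)\iff \exists\,\alpha',j:\ (i,j)\in T_{\alpha,X,r,\alpha'}\ \text{ and }\ \alpha'\in G_\sigma(j).$$

Consider the contribution of one piece $(I,J,K)$ of $T_{\alpha,X,r,\alpha'}$.

- If $K=\{0\}$, it puts $\alpha$ at each $i\in I\cap J$ with $\alpha'\in G_\sigma(i)$.
- If $K=[e,\infty)$, let $j^*$ be the last index in $J$ whose entry contains $\alpha'$. The piece puts $\alpha$ at all $i\in I$ with $i\le j^*-e$.
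- If $K=(-\infty,e]$, let $j^*$ be the first such index. The piece puts $\alpha$ at all $i\in I$ with $i\ge j^*-e$.

In the last two cases there is no contribution if $j^*$ does not exist.

After $O(b)$ searches, we can therefore partition the indices into $O(b)$ intervals on each of which $G_{\sigma'}(i)=f(G_\sigma(i))$. Each map has the form
$$f(A)=F\cup\{\alpha: (\alpha,\alpha')\in R\text{ for some }\alpha'\in A\}$$
for a set $F$ of slots and a relation $R$ on slots. Such maps have constant size, are closed under composition, and commute with nonempty unions.

Store the array in a balanced binary tree. Each node holds a map pending for its subtree, and the union of the entries below it with that map applied. To apply $f$ to an interval, descend to the $O(\log h)$ maximal subtrees inside it, passing pending maps to the children on the way. Compose $f$ at those subtrees and recompute the unions above them.

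A search visits the same subtrees and descends into the first or last one whose union contains the slot. Both operations touch $O(\log h)$ nodes. Copying every modified node preserves the old version [18]. ∎

### 6.3 Feeding an Item

To *feed* an item is to run the parser on it until the parser executes `next`, accepts or fails. We count divergence as failure. One item may pop arbitrarily many frames, as when a line closes many blocks. Amortization cannot pay for these pops, because most candidate tokens are never appended.

**Lemma 9 (Feeding).** *An item with a pinned column can be fed in worst-case time $O(\log W)$, maintaining the annotations and leaving the previous configuration intact.*

*Proof.* Start in control $\kappa$ at column $x$ with top frame $(X,r)$. Run until the parser pops that frame, executes `next`, or fails. Call the result the *local outcome*. Only the columns $x$ and $r$ are accessible during this run. The outcome therefore depends only on $\kappa$, $X$, the offsets of $x$ and $r$, and the order of their blocks.

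If the outcome is `next`, boundedly many frames remain above $(X,r)$. Otherwise two surviving frames would have the same symbol and column and would have been pushed into the same state. The deterministic run between those two pushes would then repeat forever. We tabulate the outcomes offline by memoized recursion on the state and top frame, where re-entering an unfinished call signals divergence.

Represent stacks as shared linked lists. Attach to each stack $\sigma$ a second array $\mathrm{Stop}_\sigma$. For each pinned index and slot, it gives the stack and control at which the chain of pops ends. This is the first stack reached that is empty or whose local outcome is not a pop.

Suppose $\sigma'$ is $\sigma$ with $(X,r)$ pushed. If the local outcome for slot $(\kappa,o)$ at index $i$ is a pop into control $\kappa'$, then
$$\mathrm{Stop}_{\sigma'}(i)(\kappa,o)=\mathrm{Stop}_\sigma(i)(\kappa',o).$$
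Otherwise the entry is $(\sigma',\kappa)$.

On each of the ranges $i<\beta(r)$, $i=\beta(r)$ and $i>\beta(r)$, this is a single map that sets each component to an old component or to a constant. Such maps occupy $O(1)$ words and are closed under composition. The tree of Lemma 8, without the unions, thus supports pushes and lookups in time $O(\log W)$.

To feed an item, perform one lookup. If it returns the empty stack, accept or fail according to whether the item is $(\dashv,0)$. Otherwise apply the local outcome, which requires boundedly many pushes. ∎

### 6.4 Online Masking

The checker maintains the lexer data of Lemma 3 and the parser configuration obtained by feeding $\lambda(u)$. To test $v$, it runs the lexer on $v$ and feeds the at most $|v|$ newly committed items. For each head $(\mu,t,Y)\in H(uv)$, it then feeds $\mu$ separately. Unless the parser has failed, this leaves some state $q$ and stack $\sigma$.

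By Lemma 3, $uv$ is viable iff, for some head, $((q,t),y)$ is good for $\sigma$ for some $y\in Y$. The set $Y$ is a bounded union of pinned singletons and progressions $a+P\mathbb N$ with $a$ pinned. A singleton needs one lookup in $G_\sigma$. A progression has at most three members in block $0$. Its other members are the columns of one offset in all blocks from some index up to $h+1$ onward, so they need one interval search.

The total time is $O(|v|\log W)$. Appending $v$ keeps the configuration reached before the heads were tried. To test $\mathsf{eos}$, the checker completes the unfinished lexeme if it can, and feeds its item, if any, followed by $(\dashv,0)$. This proves **part 3 of Theorem 1**.

## 7 Undecidability without Elasticity

Now let the lexer be connected and inelastic, with period $P$. Call a vertex *high* if its column is at least $\max(c_0,2P)$. Every column $c\ge2P$ is covered, so there are infinitely many high vertices. By connectedness they lie in one strongly connected component $\mathcal K$ of the layout graph. Any path between two vertices of $\mathcal K$ stays in $\mathcal K$.

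We must compute with a parser that sees only one stored column at a time and does not choose its input. We first obtain a successor operation and a source of binary choices from the graph.

### 7.1 A Successor and a Coin

For each residue class modulo $P$, choose a rigid gap $(s,t,d)$ and a number $e$ with $0\le e<d$ such that $c-e\in C(s)$ for every $c\ge2P$ in the class. To do so, take a gap covering the least such $c$ and use the periodicity of $C(s)$. Define $\mathrm{succ}(c)=c-e+d$, which exceeds $c$.

**Lemma 10 (Successor).** *Let $c\ge2P$, and let $(s,t,d)$ and $e$ be chosen for its residue. There is an edge from $(s,c-e)$ to $(t,\mathrm{succ}(c))$. It is the only edge from an item $(s,x)$ to an item $(t,y)$ that satisfies*
$$x\le c<y,\qquad x\equiv c-e,\qquad y\equiv c-e+d\pmod P.$$

*Proof.* The edge exists by Lemma 2(b), and it satisfies the conditions. For any edge satisfying them, $y-x$ lies in $D(s,t)$ and is congruent to $d$. Rigidity gives $y-x=d$, so $c-d<x\le c$. Since $d<P$, the residue of $x$ forces $x=c-e$. ∎

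If $c$ is in the top frame, an off-side parser can test these conditions. It reads the residue of $c$ with a guard, and remembers in its state whether the previous item met the conditions on $(s,x)$.

Choose a vertex with column $\nu_0\ge\max(c_0,2P)+P$, and put $\nu_{n+1}=\mathrm{succ}(\nu_n)$. We represent the number $n$ by the column $\nu_n$. These columns are distinct. Each is the column of a high vertex, and for $c=\nu_n$ both ends of the edge in Lemma 10 are high.

A strongly connected graph in which every vertex has exactly one successor is a finite cycle. Since $\mathcal K$ is infinite, some vertex $a\in\mathcal K$ has distinct successors $a^0,a^1\in\mathcal K$. The parser can recognize these three items by their kinds and constant columns.

### 7.2 Simulating a Stack Program

A *stack program* has a finite control, one variable $z\in\mathbb N$, and a stack of symbol–number pairs. Write `top` for the number in the top pair. The program may:

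- set $z$ to $0$, to $z+1$ or to `top`;
- test whether $z={}$`top`, or read the top symbol;
- push a symbol with the number $z$ or `top`, or pop;
- toss a nondeterministic coin.

We consider programs that begin with $z:=0$, and that neither pop their bottom pair nor use its number.

**Lemma 11 (Simulation).** *For every such program there is an off-side parser, making boundedly many moves per simulated instruction and per item, with two properties.*

(a) *On every layout, the parser follows a run of the program.*

(b) *Every finite run of the program is followed on some path from $(\vdash,0)$ that ends in $\mathcal K$. If the parser has just completed an instruction at a vertex of $\mathcal K$, every finite continuation of the run is followed on some path within $\mathcal K$.*

*Proof.* The parser stores the program's stack using the columns $\nu_n$. On top it keeps a scratch frame with column $\nu_z$. For each instruction it executes `next` and then skips items until it sees a certain pattern, failing if it reaches $\dashv$ first.

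- For $z:=0$, it waits for an item in column $\nu_0$ and replaces the scratch column by the current one.
- For $z:=z+1$, it waits for the two consecutive items of Lemma 10 and replaces the scratch column by that of the second.
- For a coin, it waits for $a$ immediately followed by $a^0$ or $a^1$.
- For any other instruction, it waits for an item in the scratch column and pops the scratch frame. The current column is now $\nu_z$ and the program's top frame is exposed, so the instruction can be performed directly. The parser then pushes a scratch frame with the current column, or with the top column in the case of $z:={}$`top`.

Every match has the intended effect, by Lemma 10 in the case of increment. This proves (a).

For (b), the first instruction is completed by following a path to an item in column $\nu_0$ and stopping at the first such item, which is high. Each later pattern occurs within $\mathcal K$. From the current vertex, follow a path in $\mathcal K$ through the pattern and stop at the first match. For a coin, take a nonempty path to $a$, stop at the first arrival, and follow the edge for the desired outcome. ∎

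### 7.3 From the Program to Viable Prefixes

We use the following form of Minsky's theorem [19, Ch. 14]. There is a fixed machine, with one register holding a positive integer, whose set of halting initial values is r.e.-complete. Its instructions have three forms, where $m\in\{2,3\}$:

- halt;
- multiply by $m$ and jump;
- divide by $m$ and jump if the register is divisible by $m$, and otherwise jump elsewhere.

This is a universal two-counter machine with its counters encoded as $2^i3^j$. Let $\ell_0$ be its initial label.

The following stack program simulates the machine recursively. Return addresses are stack symbols distinct from `Tally`.

```
tally:     z := z+1;  push(Tally, top)
scale(m):  while the top symbol is Tally:  pop;  add 1 to z, m-1 times
call(l):   push(return address, z);  Run(l);  z := top;  pop

Run(l), according to the instruction at l:
  halt:
      return
  multiply by m, go to l1:
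      z := 0;  repeat tally until z = top;  scale(m);  call(l1)
  divide by m and go to l1 if possible, else go to l2:
      z := 0;  repeat z := z+1 until z = top, counting modulo m
      if the count is nonzero:
          call(l2)
      else:
          z := 0;  repeat tally until coin
          call(l1);  scale(m);  assert z = top

Main:  z := 0;  repeat z := z+1 until coin;  call(l0);  accept
```

**Lemma 12 (Recursion).** *When `Run(l)` is called with `top` equal to $n\ge1$, it has a returning execution iff the machine halts from label `l` with value $n$. Every returning execution restores the stack.*

*Proof.* Assuming that the recursive calls restore the stack, `call` preserves both the stack and $z$. Tallies copy `top`, so they do not hide the value $n$.

For multiplication, the loop leaves $z=n$ and $n$ tallies. Then `scale(m)` removes the tallies and leaves $z=mn$, which is passed to the next call.

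For a division with $m\nmid n$, the call receives $n$. If $m\mid n$, the coins choose some $j\ge1$ and leave $j$ tallies, and the call receives $j$. If it returns, `scale(m)` leaves $z=mj$ and exposes the original frame. The assertion holds iff $j=n/m$.

So `Run` can return exactly when its instruction is halt, or its recursive call on the machine's next configuration can return. Induction on the recursion depth gives one direction and the restoration of the stack. Induction on the length of the halting computation gives the other. ∎

Apply Lemma 11 to this program, with two additions. The parser skips one item after the loop in `Main`. It implements `accept` by skipping to $\dashv$ and popping its two remaining frames. It makes boundedly many moves per item, so its language is recognizable in linear time. Its viable prefixes are therefore recursively enumerable.

Given $n\ge1$, compute a path $a_0\cdots a_m$ that drives the parser to the end of the loop in `Main` with $z=n$. The construction in Lemma 11 only needs paths between specified vertices, and these can be found by search using Lemma 2(b). Extend the path by one vertex $a_{m+1}\in\mathcal K$, for example the next vertex on a path to $a$. Let $u_n$ be the prefix supplied by Lemma 2(c).

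Suppose $u_n$ is viable. Then an accepted layout begins with $a_0\cdots a_m$. On that layout the parser calls `Run(l0)` with value $n$, and the call returns. By Lemmas 11(a) and 12, the machine halts on $n$.

Conversely, suppose the machine halts on $n$. By Lemmas 11(b) and 12, the path $a_0\cdots a_{m+1}$ extends to one on which the call returns. Every vertex has a path to $(\dashv,0)$, so it extends further to an accepted layout. By Lemma 2(c), $u_n$ is viable.

The viable prefixes are thus r.e.-complete. An exact checker would decide them by testing one character at a time. This holds even if the checker is only required to be correct after viable prefixes, since the empty prefix is viable. This proves **part 4 of Theorem 1**.

## 8 Consequences for Concrete Lexers

### 8.1 Ordinary Spaces Are Elastic

**Proposition 13.** *A lexer is elastic if it satisfies both of the following conditions.*

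- *A single space is a skipped lexeme that the first character of no visible lexeme can extend.*
- *At every accepting state, the transition on space is absent or a self-loop.*

*Proof.* Let $t$ be unflagged and $w\in\mathrm{Seg}(s,t)$. Append a space to $w$. It either prolongs the last lexeme without changing its state, or forms a new skipped lexeme. In both cases the word remains in $\mathrm{Seg}(s,t)$. So $D(s,t)+1\subseteq D(s,t)$, and there are no rigid gaps. ∎

The proposition covers the running example. It also permits line comments, and string literals containing both spaces and newlines, which rule out either character as a universal separator.

Elasticity is weaker than the ability to pad every gap. Take the visible lexemes `a` and `bbb`, and skip newlines and groups of four spaces. Use a dead state to forbid anything but `b` after `a`, and to forbid `b` after `bbb` or spaces. The gap from `a` to `bbb` is rigid. However, `a` occurs only in columns congruent to $0$ or $3$ modulo $4$, so all large columns congruent to $1$ or $2$ are seams.

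### 8.2 Bounding Whitespace Can Destroy Decidability

A natural way to stop a model from producing endless blanks is to bound them.

**Corollary 14.** *For any $m\ge0$, modify the lexer of the running example to reject more than $m$ consecutive spaces. Some off-side parser over the resulting lexer has no computable exact checker. Over the unmodified lexer, the same parser has a checker with the bounds of Theorem 1(3).*

*Proof.* The modified lexer is connected by the newline criterion in Section 3.3. Let $s$ be the kind of an unflagged `(`. Then $D(s,s)=\{1,\dots,m+1\}$ and $C(s)$ contains every positive column. So $(s,s,1)$ is rigid and covers every positive column. Apply Theorem 1(4) to the modified lexer, and Proposition 13 with Theorem 1(3) to the original. ∎

The same rigid gap arises between brackets in a JSON lexer whose only whitespace is newline. Newline can then be a universal separator, as in the worked instance of [1], while the lexer is inelastic. So once parsers see columns, a universal separator is neither necessary nor sufficient for them all to have exact checkers.

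## 9 Related Work

### 9.1 Constrained Decoding

Our starting points are GreatGramma [2] and its verification [1]. We take from them the lexer semantics, the vocabulary assumption and the idea of heads. XGrammar [4] also precomputes token behaviour for context-free constraints. GRID [6] obtains exactness for LR parsing under a separator hypothesis. Li et al. [5] compute masks by classifying the parser stack with a finite automaton. Our arrays play a similar role for stacks that contain numbers. Collura et al. [8] guide decoding with bounded pushdown summaries.

The closest work on whitespace is by Melcer et al. [7], who handle Python through `INDENT` and `DEDENT` symbols. They observe that Python's rule causes little difficulty from left to right, because the indentation of a fresh line can always be adjusted. SynCode [3] has a dedicated mechanism for tracking acceptable indentation. These treatments concern the indentation at the start of a line. Our parsers may constrain any lexeme on a line, which is how space runs out in Section 2.

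### 9.2 Layout-Sensitive Parsing

The off-side rule goes back to Landin [9]. Adams [10], Erdweg et al. [11] and Amorim et al. [12] give declarative formalisms and parsers for layout. Liu, Zhu and He [13] search for ambiguities in layout-sensitive grammars using SMT solving. Our question is whether a partial text has a completion of any length that the given lexer can produce.

### 9.3 Automata over Ordered Data

Section 5 adapts known methods. Revesz [14] showed how to evaluate Datalog with gap-order constraints, and Toman and Chomicki [15] added periodicity constraints. Abdulla et al. [16] used well-quasi-orders to decide reachability for pushdown automata with gap-order data. The monotonicity behind Lemmas 5 and 7 comes from this line of work, and pushdown summaries are classical [17].

The new parts are the characterization of the lexers that supply this monotonicity, the undecidability theorem for all other connected lexers, and the logarithmic online checker.

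## 10 Discussion

### 10.1 Design Lessons

For context-free syntax, a regular formatting restriction leaves viability decidable. With layout, the same restriction can add computational power, because it lets the parser bound the distance between two columns from above. A bound on the width of every line, completions included, behaves differently. It leaves finitely many columns, so an off-side parser becomes an ordinary pushdown automaton over any lexer. That option changes the target language, whereas the bound $W$ in Theorem 1 does not.

### 10.2 Scope and Limitations

Theorem 1(4) constructs one hard parser for each lexer. It makes no claim that a particular programming language is undecidable to decode. That parser may inspect first characters, constant columns and residues of columns. We do not classify lexers that are neither elastic nor connected.

The model counts every character as one column and excludes backtracking lexers. Guards cannot demand an exact distance such as $x=r+4$. This restriction is needed: over the running lexer, such a test could replace Lemma 10 and give undecidability despite elasticity. We have not encoded the complete syntax of any production language.

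The period $P$ can be exponential in the size of the lexer, and we give no explicit bound on the constant $b$. The online bound is per candidate token, so the cost of a full mask is the sum over the vocabulary. The proofs have not been mechanized, and the checkers have not been implemented.

## 11 Conclusion

For connected one-lookahead lexers and the parsers studied here, a decidable property of whitespace determines whether exact decoding with layout is always possible. If the lexer is elastic, every layout parser has a polynomial-time checker, and off-side parsers need only logarithmic time per character after preprocessing. If it is not, even a deterministic linear-time parser can have an uncomputable mask.

## References

[1] M. Bhat, A. Dandu, K. Park, L. D'Antoni. Machine-Checked Grammar-Constrained Decoding. CPP 2027. arXiv:2611.38514.

[2] K. Park, T. Zhou, L. D'Antoni. Flexible and Efficient Grammar-Constrained Decoding. ICML 2025.

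[3] S. Ugare, T. Suresh, H. Kang, S. Misailovic, G. Singh. SynCode: LLM Generation with Grammar Augmentation. TMLR, 2025.

[4] Y. Dong et al. XGrammar: Flexible and Efficient Structured Generation Engine for Large Language Models. MLSys 2025.

[5] Y. Li, Y. Dong, J. Li, G. Li. Efficient Grammar-Constrained Decoding via Parser Stack Classification. ISSTA 2026. arXiv:2608.03065.

[6] M. Arjmandi. GRID: Grammar-Railed Decoding for Verifiable, Auditable Constrained Generation. arXiv:2607.11951, 2026.

[7] D. Melcer, N. Fulton, S. K. Gouda, H. Qian. Constrained Decoding for Fill-in-the-Middle Code Language Models via Efficient Left and Right Quotienting of Context-Sensitive Grammars. arXiv:2402.17988, 2024.

[8] V. Collura, K. Tit, E. Giunchiglia, M. Papadakis, M. Cordy. Stay Within Your Bounds: Distance-Guided Decoding for Guaranteed Context-Free Grammar Compliance. arXiv:2608.28229, 2026.

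[9] P. J. Landin. The Next 700 Programming Languages. Communications of the ACM 9(3), 1966.

[10] M. D. Adams. Principled Parsing for Indentation-Sensitive Languages: Revisiting Landin's Offside Rule. POPL 2013.

[11] S. Erdweg, T. Rendel, C. Kästner, K. Ostermann. Layout-Sensitive Generalized Parsing. SLE 2012.

[12] L. E. de Souza Amorim, M. J. Steindorfer, S. Erdweg, E. Visser. Declarative Specification of Indentation Rules. SLE 2018.

[13] J. Liu, F. Zhu, F. He. Automated Ambiguity Detection in Layout-Sensitive Grammars. OOPSLA 2023.

[14] P. Z. Revesz. A Closed-Form Evaluation for Datalog Queries with Integer (Gap)-Order Constraints. Theoretical Computer Science 116(1), 1993.

[15] D. Toman, J. Chomicki. Datalog with Integer Periodicity Constraints. Journal of Logic Programming 35(3), 1998.

[16] P. A. Abdulla, M. F. Atig, G. Delzanno, A. Podelski. Push-Down Automata with Gap-Order Constraints. FSEN 2013.

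[17] A. Bouajjani, J. Esparza, O. Maler. Reachability Analysis of Pushdown Automata: Application to Model-Checking. CONCUR 1997.

[18] J. R. Driscoll, N. Sarnak, D. D. Sleator, R. E. Tarjan. Making Data Structures Persistent. Journal of Computer and System Sciences 38(1), 1989.

[19] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
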